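# Sharp Budget Thresholds for Obstruction Covering in Safe Decision-Region Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Even when each conflict that exceeds the online budget is broken by 99% of passive queries, certifying a decision among $n$ worlds can take $\Omega(n)$ samples. We determine how far the covering bounds of Safe Dynamic Decision-Region Resolution can underestimate the required data, when covering is evaluated at budget $B$ and deployment allows $B'\ge B$ probes. The setting is exact certification with deterministic passive observations, unit probe costs, fixed $B$, boundedly many outcomes per probe, and polynomially many probes and decisions.

For binary probes that are always safe and leave the state unchanged, with one acceptable decision per world, the worst-case gap is a staircase. For fixed $t$ and $(2t-1)B\le B'<(2t+1)B$, it is $\Theta(n^{1/t}\log^{1-1/t}n)$ under a given sampling law and $\widetilde\Theta(n^{1/(t+1)})$ for the best choice of queries. Overlapping regions of Helly number $k$, with $k$-valued probes, give steps of width $kB$. If probes may be unsafe or irreversible, the two gaps are $\Theta(n)$ and $\widetilde\Theta(\sqrt n)$ for every $B'$. In particular, the covering program has worst-case integrality gap $\widetilde\Theta(\sqrt n)$.

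## 1 Introduction

Suppose $m\ge3$ sensors report a hidden bit and at most one of them is wrong. Any $m-1$ possible worlds share a correct sensor, so one probe settles the bit among them. On the full set of worlds, one probe fails. Two probes also fail, because they may disagree. Three succeed. Extra budget becomes useful here only when it pays for a majority.

Such thresholds affect how much an agent must learn before deployment. In Safe Dynamic Decision-Region Resolution (SD-DRR; Anonymous, 2026), passive data must break every *obstruction*, a minimal set of worlds that $B$ safe probes cannot resolve. Theorems T5 and T6 of that paper identify the failure exponent and optimize it by fractional covering. At constant confidence, however, their necessary and sufficient sample counts differ by the logarithm of the number of obstructions. This factor can be of order $n$.

We ask how much of it a better analysis, a better query design or a larger online budget can remove. The **sampling gap** measures the loss under a given law, and the **design gap** measures it for the best queries. We determine the worst case of the first up to constants and of the second up to logarithms, for fixed $B$ and games of polynomial size with boundedly many outcomes per probe.

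The sensor example turns out to describe the worst case. For always-safe binary probes in a single state, with one acceptable decision per world, the sampling gap is of order $n$ at every budget from $B$ to $3B-1$. It falls to about $n^{1/2}$ at $3B$ and to about $n^{1/3}$ at $5B$. Choosing the queries improves the exponent by exactly one step.

**Contributions.**

1. **Data bounds that avoid counting obstructions.** For always-safe probes in one state, a weighted local-to-global theorem (R2) turns extra budget into smaller sample requirements (R3).
2. **Rounding of the covering program.** Designed queries gain one more step. At the original budget, the rounding also applies to unsafe and irreversible probes (R4).
3. **Matching examples.** A random family of games shows that every step is correctly placed (R5). Hazards or irreversibility each suffice to remove all the steps (R6).

## 2 Covering as a prediction of data cost

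**Games and plans.** A game has $n\ge3$ worlds $\mathcal H$, finitely many physical states with a fixed start, unit-cost probes $Q$ and decision tokens $\mathcal T$. At each state, a world specifies its acceptable tokens, its safe probes and their possible outcomes. An outcome consists of a successor state and an observation. Over all worlds, a probe has at most $y\ge2$ outcomes in any state.

A plan is a decision tree of probes with tokens at its leaves. It is *valid* in a world if every branch that world can produce uses only safe probes and ends in an acceptable token. The resolution cost $C^*(V)$ is the least depth of a plan valid throughout $V$, and $V$ is *$B$-resolvable* if $C^*(V)\le B$. Subsets of a $B$-resolvable set are $B$-resolvable. Budgets are positive integers, and we assume $C^*(\mathcal H)>B$.

A game is **repeatable** if it has one state and every probe is safe in every world. It has *Helly number at most $k$* if a set of worlds shares a token whenever all its subsets of size at most $k$ do. When each world accepts exactly one token, $k=2$ suffices.

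**Passive evidence.** A passive query is a function $f$ on $\mathcal H$, taken from a finite menu. Given the true world $a$, let $V_N$ be the worlds that agree with $a$ on $N$ independent queries from a law $\nu$. Put
$$P_N(B')=\Pr[C^*(V_N)>B'],\qquad N_{1/2}(B')=\min\{N:P_N(B')\le1/2\}.$$
Let $\kappa(B')$ be the least size of a query set that leaves a $B'$-resolvable set of consistent worlds, whichever world is true.

An obstruction for $a$ is minimal among the sets that contain $a$ and have cost above $B$. A query *breaks* it by being nonconstant on it. Let $s_B=s_B(a,\nu)$ be the smallest breaking probability of such an obstruction, and let
$$\tau_B=1\big/\max_\nu\min_a s_B(a,\nu).$$
We assume $s_B>0$ and $\tau_B<\infty$ wherever they appear.

**The two gaps.** T5 bounds $P_N(B)$ between $(1-s_B)^N$ and $M_B(1-s_B)^N$, where $M_B\le2^n$ counts the obstructions for $a$. T6 identifies $\tau_B$ as the fractional covering number of all obstructions. Its integer counterpart is $\kappa(B)$. We study
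$$\text{sampling gap}=s_B\,N_{1/2}(B'),\qquad \text{design gap}=\kappa(B')/\tau_B.$$
T5 and standard rounding (Lovász, 1975) bound both by $O(n)$.

## 3 From covering to evidence under a larger budget

**Theorem 1 (R1, worst-case gaps).** *Fix $B,t\ge1$ and $y\ge k\ge2$. Over games with $n$ worlds, at most $y$ outcomes per probe and $|Q|,|\mathcal T|\le n^3$, and over all passive menus, laws and true worlds, the largest gaps as $n\to\infty$ are:*

| Games | Deployment budget | Sampling gap | Design gap |
|---|---|---|---|
| Repeatable, Helly number at most $k$ | $(k(t-1)+1)B\le B'<(kt+1)B$ | $\Theta(n^{1/t}\log^{1-1/t}n)$ | $\widetilde\Theta(n^{1/(t+1)})$ |
| All | Any $B'\ge B$ | $\Theta(n)$ | $\widetilde\Theta(\sqrt n)$ |

*Here $\widetilde\Theta(g)$ means $\Omega(g)$ and $O(g\log^2n)$.*

R2–R4 give the upper bounds and R5–R6 the lower bounds. These five results are explicit in all parameters. Throughout, write
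$$r=k(t-1)+1,\qquad d=\ln(2|\mathcal T|)+B\ln(|Q|y).$$

### 3.1 Plans for light sets assemble into one plan

Call weights $p:V\to[0,\infty)$ *admissible* if every $U\subseteq V$ with total weight $p(U)<1$ is $B$-resolvable.

**Theorem 2 (R2, local-to-global resolution).** *In a repeatable game of Helly number at most $k$, let $p$ be admissible on $V$, and put*
$$\Phi=\binom rt\sum_{b\in V}(4d\,p_b)^t.$$

*(i) If $\Phi\le2d$, then $C^*(V)\le rB$.*

*(ii) For any value of $\Phi$, there is a set $Z\subseteq V$ of at most $y^{rB}\Phi$ worlds, all of positive weight, with $C^*(V\setminus Z)\le rB$.*

**Proof idea.** Give each world $t$ lives. Each of $r$ rounds runs a plan for a light subset, and the worlds that reject its token lose a life. A binomial potential selects the subsets so that few worlds run out. Any $k$ worlds with lives left accepted a common proposal in some round (App. A.2).

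**Example.** Take $p\equiv1/h$ for an integer $h\ge4ekd(n/d)^{1/t}$. If every set of at most $h$ worlds is $B$-resolvable, then all $n$ worlds are $rB$-resolvable. For $k=2$, resolving all sets of $O(\sqrt{nd})$ worlds with $B$ probes thus guarantees a global plan with $3B$ probes.

### 3.2 A moment of the survivors controls the sample count

**Theorem 3 (R3, passive samples).** *In a repeatable game of Helly number at most $k$, for every law, true world and $N\ge1$,*
$$P_N(rB)\le\frac{n}{2d}\left(\frac{4dr}{Ns_B}\right)^t.$$
*In particular, $N_{1/2}(rB)\le\lceil4dr(n/d)^{1/t}/s_B\rceil$.*

**Proof idea.** Weight each rival by its elimination probability divided by $s_B$. These weights are admissible. Heavy rivals rarely survive, so the potential of $V_N$ has small expectation (App. A.3).

### 3.3 Choosing the queries gains one step

**Theorem 4 (R4, rounding the cover).** *The bound*
$$\kappa(rB)\le3\,(\Lambda\tau_B)^{t/(t+1)}(n\log_2n)^{1/(t+1)}$$
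*holds in both of the following cases.*

*(i) The game is repeatable with Helly number at most $k$, and $\Lambda=8ek\,y^{kB}d\ln n$.*

*(ii) The game is arbitrary, $t=r=1$, and $\Lambda=8\ln(2L)\ln n$, where $L$ counts the maximal $B$-resolvable sets.*

A plan of depth $B$ has at most $y^{B+1}$ nodes, so $L\le(|Q|+|\mathcal T|)^{y^{B+1}}$. Under the hypotheses of R1, both cases have $\Lambda=O(\log^2n)$.

**Proof idea.** Stop random sampling early, once each remaining cell is resolvable apart from a small fraction of exceptions. Then spend one query per exception. Every part left unresolved has at most half the size of its cell, which bounds the recursion (App. A.4).

### 3.4 Lying witnesses fix the position of every step

Put $D=(kt+1)B-1$, the last budget of step $t$, and $G=(ekB)^{k+5}$.

**Theorem 5 (R5, matching examples).** *Let $k\ge2$, $B,t\ge1$ and $1\le\tau\le n$. In each case below there is a repeatable game with $n$ worlds, $k$ tokens, Helly number $k$ and $Bn^2$ deterministic $k$-valued probes. It has a menu of $n^3$ binary queries whose uniform law $\nu$ satisfies $s_B(a,\nu)\ge0.99/\tau$ for every $a$, and a true world $a_0$ with the stated property.*

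*(a) If $(n/\ln n)^{1/t}\ge kG$, then $P_N(D)\ge1-1/n$ under $\nu$ for all*
$$N\le\frac{t\tau\ln n}{10G}\left(\frac n{\ln n}\right)^{1/t}.$$

*(b) If $(n/\tau)^{1/(t+1)}\ge kG\ln n$, then every set of at most*
$$\frac{t}{10G}\,\tau^{t/(t+1)}n^{1/(t+1)}$$
*queries leaves a consistent set of cost above $D$.*

**Proof idea.** A witness recommends a token, takes $B$ probes to read, and lies in a few random worlds. Every small set of worlds has an honest witness, so obstructions are large and easy to break. Yet $D$ probes read at most $kt$ witnesses completely. If their recommendations cycle through the tokens, each token can be wrong at the price of $t$ lies. Worlds with those lies survive the passive data (App. A.5).

**Consequences for query design.** Part (b) covers every law, every adaptive collector, and a teacher who knows $a_0$. It also matches the power of $\tau_B$ in R4. In part (a) with $\tau=1$, the uniform law attains at least 99% of the optimal hit rate of T6. For fixed $k,B,t$ it needs $\Omega(n^{1/t})$ samples, while $O(n^{1/(t+1)}\log^2n)$ chosen queries suffice in the same game.

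**Growing budgets.** For fixed $k,y,B$, R3 and R5 give a worst-case sampling gap of $\Theta(t\,n^{1/t}\log^{1-1/t}n)$ uniformly for $t\le c\log n$, where $c=c(k,B)>0$. A polylogarithmic gap in repeatable games therefore requires, and is achieved by, a budget of order $\log n/\log\log n$. For fixed $k,y,t$, the sampling exponent $1/t$ persists when $B=n^{o(1)}$. The design exponent $1/(t+1)$ persists when $B=o(\log n)$.

### 3.5 Hazards and irreversibility remove the steps

R2 executes plans outside the sets for which they were built, and then starts again. Both freedoms are needed.

**Theorem 6 (R6, no gain from extra budget).** *For $t=1$, the conclusions of R5 hold with "cost above $D$" strengthened to $C^*=\infty$, if repeatable games are replaced by either of the following:*

*(i) games with one state, in which probes may be unsafe;*

*(ii) games with several states, in which every probe is safe and successor states do not depend on the world.*

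**The role of certification.** These lower bounds concern the guarantee used in T5, namely a plan valid in every consistent world. An agent that may occasionally violate this guarantee needs far less data.

**Proposition 1 (uncertified deployment).** *In any game, let $\nu$ attain $\tau_B$, and let $0<\eta<1$. Given $N\ge1$ samples, a randomized agent with budget $B$ can choose a plan that, for every true world, is invalid with probability at most*
$$\eta+4\tau_B\ln(2L)\ln(n^2/\eta)/N.$$

## 4 Related work

The closest work is Anonymous (2026), which introduces budget obstructions and their covering program. Its Corollary A.3 gives one game in which an extra probe saves arbitrarily much data. R1 determines what extra probes guarantee over whole classes of games. Repeatable games with deterministic outcomes are instances of decision-region determination, and $k$ plays the role of the hyperedge size of Javdani et al. (2014).

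R2 builds on the sample-and-reweight method of Clarkson (1995) and on $\varepsilon$-nets (Haussler & Welzl, 1987). Assadi et al. (2019) use these tools to solve LP-type problems of bounded dimension in $O(t)$ rounds from samples of size about $n^{1/t}$. Our potential adapts the binomial weights of liar games (Berlekamp, 1964) and boosting by majority (Freund, 1995). For two tokens, the first drop is a majority of three, as in Schapire (1990). Bressan et al. (2024) also stack shallow trees to improve their accuracy. In our problem the constant hidden in $O(t)$ determines the data exponent. We find it exactly, prove a lower bound against all plans, and identify the further step gained by design.

Local-to-global questions for hypergraph covers were studied by Erdős et al. (1991) and Bucić et al. (2021). R2 treats adaptive plans, with bounds in terms of the number of worlds. The majority-answer recursion in R4 adapts a device from exact learning (Hegedüs, 1995). Withholding a witness's value until its last probe is the standard adversary for OR in query complexity.

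## 5 Conclusion

At constant confidence, obstruction covering can underestimate the cost of certification by a polynomial factor. Under the hypotheses of R1, the worst-case exponent in repeatable games improves once per $kB$ additional probes, and query design is worth one such improvement. With unsafe or irreversible probes, only the gain from design remains.

**Limitations.** Passive observations are noiseless, probes have unit cost, and the constants in R5 are large. The upper bounds concern data and make no claim of efficient computation. We do not determine the design exponent for $B=\Omega(\log n)$, or the position of the steps when probes have fewer than $k$ outcomes.

**Appendix roadmap.** A.1 gives two lemmas. A.2–A.4 prove the upper bounds, A.5–A.6 construct the examples, and A.7 derives R1 and Proposition 1.

## A Proofs and constructions

### A.1 Admissible weights and nets

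Write $\delta(a,b)=\Pr_{f\sim\nu}[f(a)\ne f(b)]$.

**Lemma A.1 (admissibility).** *If $0<s\le s_B(a,\nu)$, the weights $p_b=\delta(a,b)/s$ are admissible on every subset of $\mathcal H$.*

*Proof.* If $C^*(U)>B$, then $U\cup\{a\}$ contains an obstruction for $a$. A query that breaks it separates some $b\in U$ from $a$. Hence $s\le\sum_{b\in U}\delta(a,b)$, that is, $p(U)\ge1$. □

**Lemma A.2 (weighted net).** *Let $\ell>0$, and let $\mathcal R$ be a family of at most $e^\ell/2$ subsets of $\mathcal H$. Let $p,g:V\to[0,\infty)$, and let $F\subseteq V$ satisfy $p(F)\le1/2$. There is a set $U$ with $F\subseteq U\subseteq V$ and $p(U)<1$ such that every $R\in\mathcal R$ disjoint from $U$ satisfies*
$$g(R\cap V)\le4\ell\sum_{b\in V}g_bp_b.$$

*Proof.* Put $M=\sum_bg_bp_b$. If $M=0$, take $U=F\cup\{b:g_b>0\}$.

Otherwise include each $b\in V$ in $U'$ independently with probability $1-e^{-g_b/(4M)}$. Then $\mathbb E\,p(U')\le1/4$, so $p(U')<1/2$ with probability at least $1/2$. A set $R$ with $g(R\cap V)>4\ell M$ misses $U'$ with probability below $e^{-\ell}$. The probability that some such $R\in\mathcal R$ misses $U'$ is thus below $1/2$. Choose an outcome avoiding both bad events, and take $U=F\cup U'$. □

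### A.2 R2: the potential never increases

Consider a history of exactly $B$ probe–outcome pairs together with a token. Its *rejection set* consists of the worlds that can produce the history and reject the token. There are at most $|\mathcal T|(|Q|y)^B=e^d/2$ rejection sets.

In a repeatable game, a plan of depth at most $B$ for $U$ extends to a tree of depth exactly $B$ that can be run in every world. Pad early commitments with arbitrary probes, and fill unanticipated branches arbitrarily. The rejection set of each leaf of this tree is disjoint from $U$.

**The procedure.** Start with the worlds of $V$, each having $t$ lives. In each of $r$ rounds, run such a tree and discard the worlds inconsistent with its outcomes. Call the leaf token the round's *proposal*. Each remaining world that rejects the proposal loses a life, if it has one.

With $m$ rounds left, let $u_b$ be the number of lives of $b$. Define
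$$\Phi_m=\sum_{b\text{ remaining}}\binom m{u_b}(4dp_b)^{u_b},\qquad 0^0=1.$$
Thus $\Phi_r=\Phi$, and $\Phi_0$ counts the remaining worlds with no lives.

For $m\ge1$, put
$$g_b=\binom{m-1}{u_b-1}(4dp_b)^{u_b-1}\quad\text{if }u_b\ge1,\qquad g_b=0\quad\text{if }u_b=0.$$
Apply Lemma A.2 to the remaining worlds and the rejection sets, with $\ell=d$ and a set $F$ specified below. The resulting $U$ is $B$-resolvable by admissibility, and we run its tree.

No world of $F$ loses a life in this round. A world that does lose one has new potential term $g_b$. All such worlds lie in one rejection set disjoint from $U$. On every branch, Pascal's identity therefore gives
$$\Phi_{m-1}\le\sum_b\binom{m-1}{u_b}(4dp_b)^{u_b}+4d\sum_bg_bp_b=\Phi_m,$$
where the sums use the worlds and lives at the start of the round.

After the last round, any $k$ or fewer remaining worlds that still have lives have rejected at most $k(t-1)<r$ proposals in total. They share a token. By the Helly assumption, all remaining worlds with lives share a token, and the plan commits to it.

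**Part (i).** In each round, let $F$ be the remaining worlds with exactly one life. Inductively, $4dm\,p(F)\le\Phi_m\le2d$, so $p(F)\le1/2$ as required. No world loses its last life. The plan is therefore valid throughout $V$.

**Part (ii).** In each round, let $F$ be the remaining worlds of weight zero. These worlds never lose a life. The combined plan has at most $y^{rB}$ leaves, and at each leaf at most $\Phi$ remaining worlds have no lives. Let $Z$ be the union of these sets over all leaves. The plan is valid on $V\setminus Z$. □

### A.3 R3: the sample bound

Use $p_b=\delta(a,b)/s_B$, which is admissible by Lemma A.1. World $b$ belongs to $V_N$ with probability $(1-\delta(a,b))^N$. Since $x^te^{-Nx}\le(t/(eN))^t$ for $x\ge0$, and $\binom rt\le(er/t)^t$, the potential of $V_N$ satisfies
$$\mathbb E\,\Phi\le\left(\frac{er}t\right)^t\left(\frac{4d}{s_B}\right)^tn\left(\frac t{eN}\right)^t=n\left(\frac{4dr}{Ns_B}\right)^t.$$
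By R2(i), failure at budget $rB$ implies $\Phi>2d$. Markov's inequality completes the proof. □

### A.4 R4: separating the exceptions

Let $\nu$ attain $\tau_B$. Fix an integer $N\ge1$, and put $\varepsilon=(\Lambda\tau_B/N)^t$.

**Initial queries.** A pair with $\delta(a,b)>2\ln n/N$ remains unseparated by $N$ samples with probability at most $n^{-2}$. Hence some $N$ queries separate all such pairs. Their answers partition $\mathcal H$ into cells.

**Few exceptions.** Let $V$ be a subset of a cell, and let $a\in V$. We claim that some $Z\subseteq V$ satisfies
$$|Z|\le\varepsilon|V|,\qquad C^*(V\setminus Z)\le rB,\qquad \delta(a,b)>0\ \text{ for all }b\in Z.\tag{A.1}$$
The weights $p_b=\tau_B\delta(a,b)$ are admissible and at most $2\tau_B\ln n/N$ on $V$. In case (i), the claim follows from R2(ii), using $r\le kt$ and $\binom rt\le(ek)^t$.

In case (ii), apply Lemma A.2 to the complements of the maximal $B$-resolvable sets. Take $\ell=\ln(2L)$, $g\equiv1$ and $F=\{b\in V:p_b=0\}$. The resulting $U$ lies in a maximal $B$-resolvable set $W$. Then $Z=V\setminus W$ avoids $F$, and $|Z|\le4\ell\,p(V)\le\varepsilon|V|$.

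**Recursion.** We show by induction that every nonempty subset $V$ of a cell can be cut into $rB$-resolvable parts by at most $\varepsilon|V|\log_2|V|$ queries. If $V$ is already $rB$-resolvable, none are needed. This includes singletons, by Lemma A.1.

Otherwise $|V|\ge2$, and (A.1) forces $\varepsilon|V|\ge1$. If some query cuts $V$ into parts of size at most $|V|/2$, use that query.

If there is no such query, every query has a strict majority answer on $V$. Call a world *central* if it gives the majority answer to every query. Choose $a\in V$ central if possible, and arbitrarily otherwise. Central worlds are at distance zero from one another, so the set $Z$ in (A.1) contains none of them. For each $b\in Z$, use one query on which $b$ differs from the majority. The part that gives all the majority answers avoids $Z$ and is $rB$-resolvable. Every other part has size below $|V|/2$.

In either case, at most $\varepsilon|V|$ queries leave disjoint unresolved parts $V_i$ of size at most $|V|/2$. The total is at most
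$$\varepsilon|V|+\sum_i\varepsilon|V_i|(\log_2|V|-1)\le\varepsilon|V|\log_2|V|.$$
Queries chosen for one part can only refine the others, which preserves resolvability.

Summing over cells gives $\kappa(rB)\le N+(\Lambda\tau_B/N)^t\,n\log_2n$. Put $x=(\Lambda\tau_B)^{t/(t+1)}(n\log_2n)^{1/(t+1)}\ge1$. With $N=\lceil x\rceil$, the bound is at most $3x$. □

### A.5 R5: the witness game

Set
$$h=\frac{\ln n}{G}\left(\frac n{\ln n}\right)^{1/t}\ \text{ in case (a)},\qquad h=\frac1G\left(\frac n\tau\right)^{1/(t+1)}\ \text{ in case (b)}.$$
Either hypothesis gives $h\ge k\ln n$ and $n\ge kG\ln n$. In particular, $n>10^6$, $h>10$ and $n\ge\max\{2k,B\}$. Put
$$\theta=\frac{\ln n}{2h}\le\frac1{2k},\qquad \gamma=\frac5{\tau h}\le\frac1{2\tau},\qquad N=\left\lfloor\frac{t\tau h}{10}\right\rfloor.$$
It suffices to treat this $N$, since fewer queries leave more worlds.

**Construction.** The tokens are $\mathbb Z_k$. Each world has a class $c\in\mathbb Z_k$ and accepts every token except $c$. A set lacks a common token exactly when it contains every class, so the Helly number is $k$.

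The world $a_0$ has class 1 and answers 0 to every probe and query. The other worlds are *ordinary*. Divide them as evenly as possible among the classes, so that each class has at least $n/(2k)$ of them.

There are $n^2$ witnesses, and witness $j$ has probes $(j,1),\dots,(j,B)$. For each ordinary world of class $c$, make all the following choices independently.

- Each witness receives a *verdict*. With probability $\theta$ the verdict is $c$, and we say that the witness lies. Otherwise it is uniform on $\mathbb Z_k\setminus\{c\}$.
- Each witness receives a uniform position in $\{1,\dots,B\}$. The probe at that position returns the verdict, and its other probes return 0.
- Each of the $n^3$ passive queries returns 1 with probability $\gamma$, and 0 otherwise.

Choices for different worlds are also independent. Once they are fixed, the game is deterministic. The sum of a witness's $B$ answers is its verdict, and no witness lies in $a_0$.

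**Step 1: obstructions are large.** Fix a set with at most $h$ ordinary worlds. A given witness is honest throughout the set with probability at least $(1-\theta)^h\ge e^{-2\theta h}=1/n$. The probability that none of the $n^2$ witnesses is honest throughout it is at most $e^{-n}$.

Except with probability $(2/e)^n$, every such set therefore has an honest witness. Reading that witness and committing to its verdict resolves the set in $B$ probes. On this event, every obstruction has more than $h$ ordinary worlds.

**Step 2: large sets are often broken.** Fix $u>h$ ordinary worlds. A given query is nonconstant on them with probability
$$1-(1-\gamma)^u-\gamma^u\ge1-e^{-5/\tau}-\frac{2^{-10}}\tau\ge\frac{1-e^{-5}-2^{-10}}\tau>\frac{0.992}\tau,$$
where the second inequality uses concavity. The number of nonconstant queries thus has mean at least $0.992\,n^3/\tau\ge0.992\,n^2$. By the Chernoff bound, it falls below $0.998$ times its mean with probability at most $\exp(-1.9\cdot10^{-6}n^2)\le e^{-n}$.

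Except with probability $(2/e)^n$, every such set is therefore broken by at least a $0.99/\tau$ fraction of the menu. With Step 1, this gives $s_B(a,\nu)\ge0.99/\tau$ for all $a$.

**Step 3: an adversary for $D$ probes.** Answer a sequence of $D$ probes by the following rules.

- A repeated probe receives its earlier answer.
- A new probe receives 0, unless it is the last unasked probe of its witness.
- The probe that completes a witness receives $i\bmod k$, if that witness is the $i$-th to be completed.

Each answer depends only on the sequence so far. At most $kt$ witnesses are completed, so each token is the verdict of at most $t$ completed witnesses.

Call $V$ *hard* if, for every sequence of $D$ probes and every class, it contains an ordinary world of that class giving these answers. A hard set has cost above $D$. Indeed, run a plan of depth at most $D$ against the adversary, and let $c$ be its final token. Pad its probe sequence to length $D$. Some world of class $c$ in $V$ follows this branch and rejects $c$.

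**Step 4: hard sets survive.** Fix a sequence of $D$ probes, a class $c$ and a list of $N$ queries, with repetitions allowed. We bound the probability that an ordinary world of class $c$ matches the adversary on the probes and $a_0$ on the queries.

A witness with $i<B$ distinct probes asked matches whenever its position is unasked. This has probability
$$1-i/B\ge(eB)^{-i/B}.$$
The inequality holds because $\ln(1-x)+x\ln(eB)$ is concave, vanishes at 0, and equals $(B-1-\ln B)/B\ge0$ at $x=1-1/B$.

A completed witness matches if its position was asked last and its verdict is the prescribed one. The position contributes $1/B\ge(eB)^{-1}$. The verdict contributes $\theta$ if it is $c$, which is required at most $t$ times. Otherwise it contributes $(1-\theta)/(k-1)\ge1/k$.

Finally, all listed queries return 0 with probability at least $(1-\gamma)^N\ge e^{-2\gamma N}\ge e^{-t}$. The expected number of matching worlds is therefore at least
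$$\mu=\frac n{2k}(ekB)^{-(kt+1)}\left(\frac{\ln n}{2eh}\right)^t\ge3(D+1)\,n\left(\frac{\ln n}{Gh}\right)^t.\tag{A.2}$$
The last inequality follows from $kt+1\le(k+1)^t$ and
$$6k(kt+1)B\,(2e)^t(ekB)^{kt+1}\le\big[12ek(k+1)B\,(ekB)^{k+1}\big]^t\le G^t.$$

Worlds are independent, so none matches with probability at most $e^{-\mu}$. There are $k(Bn^2)^D\le n^{3D+1}$ choices of class and probe sequence. For each fixed query list,
$$\Pr[\text{the set consistent with }a_0\text{ is not hard}]\le n^{3D+1}e^{-\mu}.\tag{A.3}$$

**Case (a).** Here (A.2) gives $\mu\ge3(D+1)\ln n$, so (A.3) is at most $n^{-2}$. Average over uniformly random query lists and apply Markov's inequality. With probability at least $1-1/n$ over the construction, at least a $1-1/n$ fraction of the lists leave a hard set.

**Case (b).** Here (A.2) gives
$$\mu\ge3(D+1)\tau h\ln n\ge3(D+1+N)\ln n,$$
because $(D+1)(\tau h-1)\ge t\tau h/2\ge N$. Sum (A.3) over all $n^{3N}$ query lists. With probability at least $1-n^{-2}$, every list leaves a hard set.

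In either case, the construction fails with probability at most $2(2/e)^n+1/n<1$. A game with all the stated properties exists. □

### A.6 R6: two modifications

Take the game of A.5 with $t=1$. Both modifications keep the tokens and passive queries. Both also keep the plan that reads an honest witness, so Steps 1 and 2 still give $s_B\ge0.99/\tau$. It remains to show that a set $V$ that is hard in the original game now has infinite cost.

Consider a probe sequence that begins by reading witness $j$. Hardness supplies $k$ worlds in $V$, one of each class, that agree on all probes of $j$ and have verdict 1. In particular, $V$ has no common token.

**Hazards.** Declare the probes of a witness unsafe exactly in the worlds where it lies. For every $j$, the class-1 world just found makes witness $j$ lie. No probe is safe throughout $V$, so $C^*(V)=\infty$.

**Irreversibility.** Keep all probes safe. If the first probe belongs to witness $j$, it returns its usual answer and moves the system to an absorbing state $x_j$. There the probes of $j$ answer as before, and all other probes return 0. The $k$ worlds associated with $j$ remain indistinguishable forever and share no token. This holds for every first probe, so $C^*(V)=\infty$. □

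### A.7 R1 and Proposition 1

*Proof of R1.* Both $N_{1/2}(B')$ and $\kappa(B')$ are nonincreasing in $B'$. In the first row, $rB\le B'\le D$. The upper bounds follow from R3 and R4(i), since $d=O(\log n)$, $\Lambda=O(\log^2n)$ and $\tau_B\ge1$. The lower bounds follow from R5 with $\tau=1$. For large $n$ its hypotheses hold and $Bn^2\le n^3$, and its examples have $s_B\ge0.99$ and $\tau_B\le1/0.99$.

In the second row, a union bound over obstructions gives $P_N(B)\le2^ne^{-s_BN}$, so the sampling gap is $O(n)$. R4(ii) bounds the design gap. R6 with $\tau=1$ gives both lower bounds for every $B'$. □

*Proof of Proposition 1.* With probability at least $1-\eta$, the sample separates every pair with $\delta(a,b)>\ln(n^2/\eta)/N$. On this event, Lemma A.1 gives admissible weights on $V_N$ bounded by $\pi=\tau_B\ln(n^2/\eta)/N$.

Let $g$ be any probability distribution on $V_N$. Apply Lemma A.2 with $F=\varnothing$ to the complements of the maximal $B$-resolvable sets. It yields a $B$-resolvable set that omits $g$-mass at most $4\pi\ln(2L)$. By the minimax theorem, some distribution over $B$-resolvable sets omits each world of $V_N$ with probability at most $4\pi\ln(2L)$. This distribution can be chosen from $V_N$ alone. The agent draws a set from it and runs that set's plan. □
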